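\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ww}{\mathcal{W}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\div}{\operatorname{div}}

\title{A direct proof of the ultra-fast diffusion limit for two-layer neural networks in the two-timescale regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider mean-field two-layer neural networks trained by \emph{Variable Projection (VarPro)} in a teacher-student setting.
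Barboni, Peyr\'e and Vialard proved that, under a source condition, the feature distribution approaches the solution of a \emph{weighted ultra-fast diffusion equation} as the regularization strength $\lambda$ tends to $0$.
Their proof extracts a limit by compactness, identifies it, and invokes a uniqueness theorem for the diffusion.
We replace these steps by one Gr\"onwall estimate on the time integral of the difference between the two fluxes.
The argument needs fewer hypotheses and gives the rate $\sqrt{\lambda}$ in Wasserstein distance.
\end{abstract}

\section{Introduction}

A two-layer neural network depends linearly on its outer weights and nonlinearly on its inner weights, or \emph{features}.
When the outer weights are trained much faster than the features, they can be regarded as optimal at all times.
Training then becomes an evolution of the feature distribution alone, driven by a nonlocal velocity field which is computed by solving a regularized regression problem.

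Barboni, Peyr\'e and Vialard~\cite{BPV} discovered that this evolution becomes local when the regularization is sent to zero.
The limit is a nonlinear diffusion whose exponential relaxation had been established by Iacobelli, Patacchini and Santambrogio~\cite{IPS}.
This limit theorem, found in~\cite[Sec.~5.2]{BPV}, is thus the link between feature learning and a PDE with known convergence rates.
Our purpose is to give it a short proof starting from the definitions.

\subsection{Mean-field networks and variable projection}

Let $\Omega$ be the flat torus $\TT^n$ or a compact convex domain of $\RR^n$, let $\rho \in \Pp(\RR^d)$ be the data distribution and let $\phi : \Omega \times \RR^d \to \RR$ be a \emph{feature map}.
For a finite signed measure $\nu$ on $\Omega$ and for $\alpha \in L^2(\rho)$, set
\[
\Phi \star \nu := \int_\Omega \phi(\omega,\cdot) \d\nu(\omega),
\qquad
\Phi^\top \alpha := \int_{\RR^d} \phi(\cdot,x)\alpha(x) \d\rho(x).
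\]
The network with feature distribution $\mu \in \Pp(\Omega)$ and outer weights $u \in L^1(\mu)$ is $\Phi \star (u\mu)$.

\paragraph{Variable projection}
Fix $r>1$ and put $f(s) := |s|^r/(r-1)$.
Given a signal $Y \in L^2(\rho)$ and $\lambda>0$, elimination of the outer weights leaves the \emph{reduced risk}
\begin{equation}\label{eq:primal}
\Ll^\lambda(\mu) := \min_{u \in L^1(\mu)} \frac{1}{2\lambda}\|\Phi\star(u\mu)-Y\|_{L^2(\rho)}^2 + \int_\Omega f(u)\d\mu .
\end{equation}
The VarPro dynamic $(\mu^\lambda_t)_{t\ge0}$ is the Wasserstein gradient flow of $\Ll^\lambda$ (Definition~\ref{def:lambda}).
The following hypothesis is in force throughout.

\begin{assumption}[Teacher-student setting]\label{ass:teacher}
The feature map belongs to $L^2(\rho,C^{1,1}(\Omega))$, and $Y = \Phi\star\bar\nu$ for a positive measure $\bar\nu$ with bounded log-density.
\end{assumption}

\paragraph{Ultra-fast diffusion}
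At $\lambda=0$ the student matches the teacher by choosing $u=\bar\nu/\mu$, at the cost $\Ll^0(\mu) := \int_\Omega f(\bar\nu/\mu)\d\mu$.
The gradient flow $(\mu^0_t)_{t\ge0}$ of this functional has flux $\mu\nabla(\bar\nu/\mu)^r = \bar\nu\,\nabla f'(\bar\nu/\mu)$.
It is therefore governed by the weighted ultra-fast diffusion equation (Definition~\ref{def:zero})
\begin{equation}\label{eq:diffusion}
\partial_t\mu^0_t + \div\big(\bar\nu\,\nabla f'(\bar\nu/\mu^0_t)\big) = 0 .
\end{equation}

\subsection{Contributions and related works}

\paragraph{Contributions}
The theorem of~\cite[Sec.~5.2]{BPV} says that $\Ww_2(\mu^\lambda_t,\mu^0_t)\to0$ locally uniformly in time, provided $f'(\mathrm{d}\bar\nu/\mathrm{d}\mu^\lambda_t)$ remains bounded in the reproducing kernel Hilbert space $\Hh$ of the feature map.
The original proof is the only one we know of.
It obtains a limit curve from energy dissipation and the Arzel\`a--Ascoli theorem, and makes a second extraction in $C^1$ for the dual variables.
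It then identifies their limit through the injectivity of $\Phi\star$, passes to the limit in the equation, and concludes with the uniqueness theorem of~\cite{IPS}.
\begin{itemize}
\item We prove the result without any of these steps (Theorem~\ref{thm:main}).
Testing the optimality condition once shows that the outer weights are close to $\bar\nu/\mu^\lambda_t$ (Lemma~\ref{lem:source}).
Since the features cannot concentrate (Lemma~\ref{lem:density}), $\mu^\lambda$ then solves~\eqref{eq:diffusion} up to a small error, and the monotonicity of $f'$ keeps it close to $\mu^0$.
Of the diffusion we use only the definition of a weak solution.
\item The same computation gives $\Ww_2(\mu^\lambda_t,\mu^0_t)\le C\sqrt\lambda$ on bounded time intervals, whereas the statement in~\cite{BPV} is qualitative.
It does not require $\Phi\star$ to be injective and applies to every $r>1$.
\end{itemize}

\paragraph{Source conditions}
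Lemma~\ref{lem:source} is an instance of the classical Bregman distance estimate for variational regularization~\cite{BO,BB}.
Its first consequence, a bound on the dual variable, is also the starting point of~\cite{BPV}, who refer to~\cite{IMS}.
We keep in addition the bound of order $\lambda$ on the Bregman distance, and this is what makes compactness unnecessary.
The use of characteristics to control the density of $\mu^\lambda_t$ also appears in~\cite{BPV}, for fixed $\lambda$.

\paragraph{Stability of nonlinear diffusions}
The monotonicity of nonlinear diffusions in $H^{-1}$ goes back to Brezis~\cite{Brezis}.
Integrating the equation in time before testing it is Oleinik's device for proving uniqueness~\cite[Chap.~5]{Vazquez}, and time-integrated fluxes are used in the error analysis of mixed finite elements~\cite{AWZ}.
Our proof is an application of these ideas, with the weight $\bar\nu$, to the VarPro dynamic.

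\paragraph{Rates for singular limits}
Negative Sobolev norms give rates for the incompressible limit of porous medium equations in~\cite{DDP}.
For nonlocal approximations of the quadratic porous medium equation, Wasserstein rates are proved in~\cite{AZ,CEFS,CGS}.
These last works regularize by an explicit convolution, while here the regularization is defined implicitly by~\eqref{eq:primal} and depends on the solution.

\subsection{Preliminaries and notations}

Absolutely continuous measures are identified with their Lebesgue densities.
The derivative $f'$ is an increasing homeomorphism of $\RR$, whose inverse is the derivative of the Legendre transform $f^*$.
With $K := \|\phi\|_{L^2(\rho,C^{1,1})}$, the function $h=\Phi^\top\alpha$ satisfies
\begin{equation}\label{eq:embedding}
\max\big(\|h\|_\infty,\ \|\nabla h\|_\infty,\ \operatorname{Lip}(\nabla h)\big) \le K\|\alpha\|_{L^2(\rho)}
\quad\text{and}\quad
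\int_\Omega h\d\nu = \langle\alpha,\Phi\star\nu\rangle_{L^2(\rho)} .
\end{equation}
The space $\Hh$ is the range of $\Phi^\top$, with norm $\|h\|_\Hh := \min\{\|\alpha\|_{L^2(\rho)} : \Phi^\top\alpha=h\}$.

As in~\cite{BPV,IPS}, continuity equations are understood in the sense of distributions, with test functions that need not vanish on $\partial\Omega$.
For a narrowly continuous curve and a flux $j$ which is integrable on bounded time intervals, $\partial_t\mu_t+\div j_t=0$ thus means
\begin{equation}\label{eq:weak}
\int_\Omega\varphi\d(\mu_t-\mu_0) = \int_0^t\!\!\int_\Omega\nabla\varphi\cdot\mathrm{d} j_s\d s
\qquad\text{for all } t\ge0,\ \varphi\in C^\infty(\Omega).
\end{equation}

We use two general facts on the transport of measures.
\begin{itemize}
\item \emph{Superposition principle}~\cite[Thm.~8.2.1]{AGS}.
Let $(\mu_t)_{t\in[0,T]}$ be a narrowly continuous curve of probability measures solving $\partial_t\mu_t+\div(\mu_tv_t)=0$, with $v$ bounded and Borel.
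Then there is a random absolutely continuous path $\gamma$, with $\dot\gamma_t=v_t(\gamma_t)$ for a.e.\ $t$, such that $\gamma_t$ has law $\mu_t$ for every $t$.
This Euclidean statement applies to a convex $\Omega$ by extension by zero, and to $\TT^n$ by embedding it in $\RR^{2n}$.
\item \emph{R.~Peyre's inequality}~\cite[Thm.~1]{Peyre}.
For probability measures on $\RR^n$ or $\TT^n$,
\begin{equation}\label{eq:peyre}
\Ww_2(\mu,\mu') \le 2\sup\Big\{\int\varphi\d(\mu-\mu') \ :\ \varphi\in C^1,\ \int|\nabla\varphi|^2\d\mu\le1\Big\}.
\end{equation}
\end{itemize}

\section{Outer weights associated to the reduced risk}

\subsection{Dual formulation}

For $\lambda>0$ and $\mu\in\Pp(\Omega)$, let $\alpha^\lambda[\mu]$ be the maximizer over $L^2(\rho)$ of the strongly concave $C^1$ functional
\[
\alpha\longmapsto\langle\alpha,Y\rangle_{L^2(\rho)}-\int_\Omega f^*(\Phi^\top\alpha)\d\mu-\frac\lambda2\|\alpha\|^2_{L^2(\rho)} .
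\]
Write $\alpha=\alpha^\lambda[\mu]$, $h=\Phi^\top\alpha$ and $u=(f^*)'(h)$.
By the definition of $u$ and the vanishing of the gradient at $\alpha$,
\begin{equation}\label{eq:optimality}
f'(u)=h \qquad\text{and}\qquad \lambda\alpha=Y-\Phi\star(u\mu).
\end{equation}
These are also the stationarity conditions of the convex problem~\eqref{eq:primal}, so $u$ is the optimal outer layer.

\subsection{Error estimate under a source condition}

We say that $\mu$ satisfies the \emph{source condition with constant $R>0$} if
\begin{equation}\label{eq:source}
\bar\nu=a\mu \quad\text{for some function $a$ with } f'(a)\in\Hh \text{ and } \|f'(a)\|_\Hh\le R .
\end{equation}
The function $a$ is the outer layer which reproduces the teacher exactly. The next lemma compares it with $u$.

\begin{lem}\label{lem:source}
Let $\lambda>0$, let $\mu$ satisfy~\eqref{eq:source} and set $A:=\max_{|s|\le KR}|(f^*)'(s)|$.
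Then $\|\alpha\|_{L^2(\rho)}\le R$, both $|u|$ and $|a|$ are bounded by $A$, and the nonnegative function $D:=(f'(a)-f'(u))(a-u)$ satisfies
\[
\int_\Omega D\d\bar\nu\le AR^2\lambda .
\]
\end{lem}

\begin{proof}
Write $f'(a)=\Phi^\top\beta$ with $\|\beta\|\le R$, the norms being those of $L^2(\rho)$.
By~\eqref{eq:embedding} and~\eqref{eq:optimality},
\[
0\le\int_\Omega D\d\mu
=\big\langle\beta-\alpha,\ \Phi\star(a\mu-u\mu)\big\rangle
=\lambda\langle\beta-\alpha,\alpha\rangle
\le\lambda\|\alpha\|\,(R-\|\alpha\|).
\]
Hence $\|\alpha\|\le R$ and $\int D\d\mu\le R^2\lambda$.
By~\eqref{eq:embedding}, $|f'(u)|$ and $|f'(a)|$ are at most $KR$. So $|u|,|a|\le A$, and in particular $\bar\nu\le A\mu$.
\end{proof}

\section{The two gradient flows}

We now recall the notions of solution to be compared.
Their existence is a separate question, treated in~\cite[Sec.~4]{BPV} and, under a Sobolev assumption on the weight, in~\cite{IPS}.
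Our estimate holds for any curves satisfying the definitions.

\subsection{The case $\lambda>0$}

\begin{defn}[Gradient flow of $\Ll^\lambda$, {\cite[Sec.~4.1]{BPV}}]\label{def:lambda}
A narrowly continuous curve $(\mu^\lambda_t)_{t\ge0}$ in $\Pp(\Omega)$ is a gradient flow of $\Ll^\lambda$ if
\[
\partial_t\mu^\lambda_t+\div\big(\mu^\lambda_t\,\nabla f^*(h_t)\big)=0,
\qquad\text{where } h_t:=\Phi^\top\alpha^\lambda[\mu^\lambda_t].
\]
\end{defn}

If $\bar\nu=a_t\mu^\lambda_t$ and $u_t=(f^*)'(h_t)$, the flux in this equation is
\begin{equation}\label{eq:flux}
\mu^\lambda_t\,\nabla f^*(h_t)=\bar\nu\,\frac{u_t}{a_t}\,\nabla h_t,
\qquad\text{with } h_t=f'(u_t).
\end{equation}
Replacing $u_t$ by $a_t$ gives exactly the flux of~\eqref{eq:diffusion}.

\subsection{The case $\lambda=0$}

\begin{defn}[Gradient flow of $\Ll^0$]\label{def:zero}
A narrowly continuous curve $(\mu^0_t)_{t\ge0}$ in $\Pp(\Omega)$ is a gradient flow of $\Ll^0$ if $\mu^0_t$ has a positive density in $L^2(\Omega)$ for a.e.\ $t$, if $f'(\bar\nu/\mu^0)\in L^2_{\mathrm{loc}}([0,\infty),H^1(\Omega))$, and if~\eqref{eq:diffusion} holds.
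\end{defn}

\begin{rem}[Comparison of definitions]\label{rem:definition}
Put $w=\mu^0/\bar\nu$.
In our notation, \cite[Def.~1.1]{IPS} requires $w$ and $w^{1-r}$ to lie in $L^2_{\mathrm{loc}}([0,\infty),H^1)$, so its weak solutions satisfy Definition~\ref{def:zero}.
That definition is the one adopted in~\cite[Sec.~4.2]{BPV}, where it is transcribed with the powers $w^{r-1}$, $w^{-1}$ and the interval $(0,\infty)$.
This makes no difference for the solution considered there, whose log-density is bounded uniformly in time.
Indeed, all powers of $w$ then have the same Sobolev regularity, and testing~\eqref{eq:diffusion} with $w$ gives $\frac{\mathrm d}{\mathrm dt}\int w^2\d\bar\nu=-2r\int w^{-r}|\nabla w|^2\d\bar\nu$ for $t>0$.
Hence $\nabla w$ is square integrable down to $t=0$.
\end{rem}

\section{Convergence to ultra-fast diffusion}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:teacher} hold, let $r>1$ and let $\mu_0\in\Pp(\Omega)$ have a bounded density.
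Let $\lambda>0$, and let $(\mu^\lambda_t)$ and $(\mu^0_t)$ be gradient flows of $\Ll^\lambda$ and $\Ll^0$ starting from $\mu_0$.
Suppose that $\mu^\lambda_t$ satisfies~\eqref{eq:source} with the same constant $R$ for all $t\in[0,T]$. Then
\[
\sup_{t\in[0,T]}\Ww_2(\mu^\lambda_t,\mu^0_t)\le C\sqrt\lambda,
\]
where $C$ depends only on $n$, $r$, $T$, $K$, $R$, $\|\mu_0\|_\infty$ and $\|1/\bar\nu\|_\infty$.

In particular, if $f'(\mathrm d\bar\nu/\mathrm d\mu^\lambda_t)$ is bounded in $\Hh$ uniformly in $\lambda>0$ and locally uniformly in $t\ge0$, then $\sup_{t\in[0,T]}\Ww_2(\mu^\lambda_t,\mu^0_t)\to0$ as $\lambda\to0^+$, for every $T\ge0$.
\end{thm}

The last assertion is the theorem of~\cite[Sec.~5.2]{BPV}.
It is stated there with further hypotheses, among them the injectivity of $\Phi\star$ and the condition $f^*\in C^{1,1}_{\mathrm{loc}}$, which amounts to $r\le2$.

\begin{proof}
Let $h_t,u_t,a_t,D_t$ be the functions of Lemma~\ref{lem:source} for the measure $\mu^\lambda_t$, and let $b_t:=\bar\nu/\mu^0_t$.
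We drop the index $t$ when convenient.
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now refer to $L^2(\bar\nu;\RR^n)$.

\medskip
\noindent\emph{Step 1: $a$ is bounded below.}
By Lemma~\ref{lem:source} and~\eqref{eq:embedding}, $|u|\le A$ and $\nabla h$ is bounded by $KR$ and $KR$-Lipschitz.
So the velocity $\nabla f^*(h)=u\nabla h$ is bounded, and
\[
f^*(h)=\max_{|s|\le A}\big(sh-f(s)\big)
\]
is a maximum of functions whose gradients are $L$-Lipschitz, with $L:=AKR$.
Thus $f^*(h)+\frac L2|\cdot|^2$ is convex, and Lemma~\ref{lem:density} below gives $\mu^\lambda_t\le(2e^{LT})^n\|\mu_0\|_\infty$.
Consequently, almost everywhere,
\[
c\le a\le A,\qquad\text{where } c^{-1}:=(2e^{LT})^n\|\mu_0\|_\infty\|1/\bar\nu\|_\infty .
\]
The segment between $u$ and $a$ has length at most $2A$, and it either lies in $[c/2,A]$ or contains $[c/2,c]$.
Integrating $f''$ over it yields
\begin{equation}\label{eq:coercive}
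D\ge\kappa\,(a-u)^2,\qquad\text{where }\kappa:=\frac{c}{4A}\min_{[c/2,A]}f''>0 .
\end{equation}

\medskip
\noindent\emph{Step 2: two pointwise inequalities.}
Since $u$ need not be positive, we introduce $\tilde u:=\max(u,c/2)$, which lies between $u$ and $a$.
The function $f'(\tilde u)=\max(h,f'(c/2))$ is Lipschitz, with gradient $\mathbf 1_{\{u>c/2\}}\nabla h$ almost everywhere.
On $\{u\le c/2\}$ we have $u\le a/2$, hence $|u|\le|a-u|$. Therefore, on both sets,
\begin{equation}\label{eq:error}
\frac ua\nabla h=\nabla f'(\tilde u)+E
\qquad\text{with}\qquad
|E|\le\frac{KR}{c}\,|a-u| .
\end{equation}
Next, whatever the value of $b>0$,
\begin{equation}\label{eq:monotone}
\big(f'(\tilde u)-f'(b)\big)\Big(\frac1a-\frac1b\Big)\le\frac{2}{c^2}\,D .
\end{equation}
Indeed, the left-hand side has the sign of $(\tilde u-b)(b-a)$, so we may assume that $b$ lies between $\tilde u$ and $a$.
In that case $|f'(\tilde u)-f'(b)|\le|f'(u)-f'(a)|$, $|b-a|\le|u-a|$ and $ab\ge c^2/2$.

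\medskip
\noindent\emph{Step 3: Gr\"onwall's lemma for the integrated flux.}
Define
\[
Z_t:=\int_0^t\Big(\frac{u_s}{a_s}\nabla h_s-\nabla f'(b_s)\Big)\d s .
\]
The first term of the integrand is bounded and the second is square integrable, so $Z$ is an absolutely continuous curve in $L^2(\bar\nu;\RR^n)$ with $Z_0=0$.
Subtracting the weak formulations~\eqref{eq:weak} of the two flows and using~\eqref{eq:flux}, we get
\begin{equation}\label{eq:Z}
\langle\nabla\varphi,Z_t\rangle=\int_\Omega\varphi\d(\mu^\lambda_t-\mu^0_t)
\end{equation}
for every $t\in[0,T]$ and every smooth $\varphi$, hence every $\varphi\in C^1$.
For a.e.\ $t$ both densities are in $L^2(\Omega)$, and~\eqref{eq:Z} extends by density to $\varphi\in H^1(\Omega)$.
As~\eqref{eq:Z} is an identity at a fixed time, we may then take $\varphi=f'(\tilde u_t)-f'(b_t)$, for which $\dot Z_t=\nabla\varphi+E$.
Since $\mu^\lambda_t-\mu^0_t=(1/a-1/b)\bar\nu$, we obtain for a.e.\ $t$
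\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|Z_t\|^2
&=2\int_\Omega\big(f'(\tilde u)-f'(b)\big)\Big(\frac1a-\frac1b\Big)\d\bar\nu+2\langle E,Z_t\rangle\\
&\le\frac4{c^2}\int_\Omega D\d\bar\nu+\|E\|^2+\|Z_t\|^2\\
&\le C_0\lambda+\|Z_t\|^2,
\qquad\text{where } C_0:=\frac{AR^2}{c^2}\Big(4+\frac{K^2R^2}{\kappa}\Big).
\end{align*}
The second line uses~\eqref{eq:monotone}, and the third uses~\eqref{eq:error}, \eqref{eq:coercive} and Lemma~\ref{lem:source}.
Gr\"onwall's lemma gives $\|Z_t\|^2\le C_0e^T\lambda$ for all $t\in[0,T]$.

Finally, $\bar\nu\le A\mu^\lambda_t$, so~\eqref{eq:Z} is at most $\sqrt A\,\|Z_t\|\,\|\nabla\varphi\|_{L^2(\mu^\lambda_t)}$.
By~\eqref{eq:peyre},
\[
\Ww_2(\mu^\lambda_t,\mu^0_t)\le2\sqrt A\,\|Z_t\|\le2\sqrt{AC_0e^T\lambda}. \qedhere
\]
\end{proof}

It remains to justify the density bound of Step~1.
When $r\le2$ the velocity is Lipschitz and this is the usual bound along the flow map.
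The following form covers every $r>1$.

\begin{lem}\label{lem:density}
Let $(\mu_t)_{t\in[0,T]}$ be a narrowly continuous curve in $\Pp(\Omega)$ solving $\partial_t\mu_t+\div(\mu_t\nabla V_t)=0$, where $V_t\in C^1(\Omega)$ and $\nabla V$ is bounded and Borel.
Assume that $V_t+\frac L2|\cdot|^2$ is convex for every $t$, with $V_t$ seen as a periodic function on $\RR^n$ if $\Omega=\TT^n$.
If $\mu_0$ has a bounded density, then $\mu_t$ has a density bounded by $(2e^{Lt})^n\|\mu_0\|_\infty$.
\end{lem}

\begin{proof}
By convexity, two integral curves $\gamma,\gamma'$ of $\nabla V$ satisfy $\frac{\mathrm d}{\mathrm ds}|\gamma_s-\gamma'_s|^2\ge-2L|\gamma_s-\gamma'_s|^2$, so that $|\gamma_0-\gamma'_0|\le e^{Lt}|\gamma_t-\gamma'_t|$.
On the torus, we apply this to lifts which realize the distance at time $t$.
Hence all the curves which lie at time $t$ in a given ball $B$ of small radius $\varepsilon$ start in a single ball $B'$ of radius $2e^{Lt}\varepsilon$.
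By the superposition principle,
\[
\mu_t(B)\le\mu_0(B')\le(2e^{Lt})^n\|\mu_0\|_\infty\,|B| .
\]
This holds for all small balls of $\RR^n$ or $\TT^n$, which proves the claim.
\end{proof}

\begin{rem}[Other regularizations]
The proof uses only that $f'$ is an increasing homeomorphism of $\RR$ with a positive continuous derivative on $(0,\infty)$.
Theorem~\ref{thm:main} therefore holds for every such $f$, with the limit equation~\eqref{eq:diffusion}.
An example is the unbiased penalty $f(s)=\frac12(s-1)^2$ of~\cite[Sec.~6]{BPV}.
\end{rem}

\section*{Conclusion}

Under the source condition, the VarPro dynamic is an approximate solution of the weighted ultra-fast diffusion equation, and this equation is stable in the negative Sobolev norm weighted by the teacher.
These two facts give the limit theorem of~\cite{BPV}, with an error of order $\sqrt\lambda$.
Two questions are left open:
\begin{itemize}
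\item As in~\cite{BPV}, the source condition is assumed along the regularized trajectories. One would like to deduce it from properties of $\phi$, $\bar\nu$ and $\mu_0$.
\item Our constant deteriorates with the time horizon and the dimension, and we do not know whether the exponent $1/2$ is optimal.
\end{itemize}

\end{document}
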